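# Evolutionary Learning under Arbitrary Risk Heterogeneity in Two-Action Coordination Games: Exact Selection, Finite Noise, and Minimal Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous best response with mutations (BRM) in a well-mixed population that plays a two-action coordination game. Every agent has her own fixed entropic risk attitude, and best responses are assumed to be unique. Mohammadi, Fong, and Zhang characterized the stochastic stability of polarization for two risk attitudes, and left general populations and convergence times open. For every population size $N$ and every profile of risk attitudes, we determine all stochastic potentials in closed form. An equilibrium is stochastically stable exactly when it wins or ties a resistance comparison with every other equilibrium, and each comparison can be read from the gap between the threshold distribution and the diagonal. The same formula describes the stationary distribution at a positive mutation probability $\varepsilon\le 1/8$. The error in the exponent is at most $\eta(\varepsilon)N$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over all populations. We also find the exact small-noise exponent of the mixing time. Finally, for a planner who can raise chosen agents' risk parameters to a common value, at least as large as all existing ones, we compute the fewest agents needed to select the payoff-dominant equilibrium uniquely.

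## I. Introduction

Stochastic stability selects among the equilibria of a coordination game by asking where a population of occasionally erring agents spends its time [2], [3]. The answer depends on how agents evaluate the risk of miscoordination. Under the entropic risk measure, a risk attitude determines a threshold: the share of the population that must use the payoff-dominant action before the agent adopts it [4]. A population with many risk attitudes has many thresholds, and it can have as many as $N+1$ equilibria. This raises the question: *which equilibrium is selected when every agent may have a different risk attitude, and does the prediction survive at a fixed noise level in a large population?*

The closest work is that of Mohammadi, Fong, and Zhang [1]. For two subpopulations, their Theorem IV.3 characterizes when the polarized equilibrium is stochastically stable. They list more than two attitudes, full heterogeneity, and convergence times as open directions. Neary [5] had obtained a related two-group criterion under different dynamics. For general thresholds, the description of equilibria as fixed points goes back to Granovetter [6], and convergence without noise is studied in [7]. Other work treats long-run diversity on networks [8], stochastic stability in binary-type mixtures of imitators and best responders [9], and best-response dynamics in heterogeneous network games [10]. Fontanari [11] derives large deviations for Granovetter cascades in which the randomness lies in the thresholds. Sandholm [12] compares the small-noise and large-population limits for homogeneous two-action populations, which form birth–death chains. Ellison [13] gives general upper bounds on waiting times.

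We keep the game, the revision protocol, and the no-ties assumption of [1], and remove the restriction to two risk attitudes. We obtain four results.

1. **Selection.** Proposition IV.2 gives all stochastic potentials, and Theorem IV.3 gives necessary and sufficient conditions for stochastic stability and for unique selection. The theorem of [1] is a special case. Its test against adjacent equilibria is no longer sufficient with three subpopulations.
2. **Finite noise.** Theorem V.1 estimates the stationary probability of every aggregate state from both sides, uniformly in $N$ and in the risk attitudes. Under strict selection conditions, the prediction therefore holds approximately at a fixed small $\varepsilon$ as $N\to\infty$. This goes beyond [1] even for two subpopulations, since the noise vanishes first there.
3. **Convergence time.** Theorem V.2 determines the mixing time up to a factor $(\log(1/\varepsilon))^{O(N)}$.
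4. **Intervention.** Theorem VI.2 gives the smallest successful intervention in a heterogeneous population, when modified agents receive a common risk parameter at least as large as all existing ones.

Our starting point is an observation in the proof of [1, Proposition III.4]: mistakes made by reluctant agents can be used to cross two thresholds. We show that they can be used to cross any number of thresholds, so that resistances satisfy a strong triangle inequality. This inequality lets us solve the resistance-tree problem explicitly and control the chain at positive noise.

## II. Preliminaries

### A. The game and entropic risk attitudes

There are $N$ agents with actions $A$ and $B$. Action $A$ pays $a$ against $A$ and $b$ against $B$. Action $B$ pays $c$ against $A$ and $d$ against $B$. As in [1], we assume $a>c$, $d>b$, $a>d$, and $d-b>a-c$, so that $A$ is payoff dominant and $B$ is risk dominant.

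Agent $i$ values a random payoff $Z$ at $\beta_i^{-1}\log\mathbb E\exp(\beta_iZ)$, or at $\mathbb EZ$ if $\beta_i=0$. Her opponent's action is drawn from the current action frequencies of all $N$ agents. By [4, Lemmas 1 and 2], there is a strictly decreasing bijection $\tau:\mathbb R\to(0,1)$ such that she strictly prefers $A$ when the fraction choosing $A$ exceeds $\tau(\beta_i)$, and strictly prefers $B$ when it is below $\tau(\beta_i)$.

**Assumption II.1 (No ties).** $N\tau(\beta_i)\notin\mathbb Z$ for every $i$.

This assumption is in force throughout. Put $K_i=\lfloor N\tau(\beta_i)\rfloor$, and label the agents from most risk-seeking to most risk-averse, so that
$$0\le K_1\le\dots\le K_N\le N-1 .$$
When $q$ agents choose $A$, agent $i$ prefers $A$ if $q>K_i$ and prefers $B$ otherwise. The proofs use only these integers, so they apply equally when thresholds differ for reasons other than risk.

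### B. Population states and the gap function

Write $[x]=\{1,\dots,x\}$, with $[0]=\emptyset$. A *state* is the set $s\subseteq[N]$ of agents choosing $A$, and $|s|$ is its *count*. The coordinated states are $C_B=[0]$ and $C_A=[N]$. Define
$$F(q)=\#\{i:K_i<q\},\qquad D(q)=q-F(q),\qquad 0\le q\le N .$$
At count $q$, the agents who prefer $A$ are exactly those in $[F(q)]$. We call $D$ the *gap function*. It satisfies
$$D(0)=D(N)=0,\qquad D(q+1)\le D(q)+1. \tag{1}$$
Exchanging the two actions and reversing the labels replaces $D(q)$ by $-D(N-q)$. By this symmetry, statements about upward moves yield the corresponding statements about downward moves.

An agent is *dissatisfied* if she is not playing her preferred action. An *equilibrium* is a state with no dissatisfied agent, that is, a state with $s=[F(|s|)]$. The equilibria are therefore the states $[e]$ with $e$ in
$$E=\{e:D(e)=0\}.$$
We identify $[e]$ with $e$. Equilibria with $0<e<N$ are *polarized*.

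### C. Motivating example: Adjacent comparisons can mislead

Let $N=100$, with subpopulations of sizes $20,30,50$ and integer thresholds $4,44,70$. Then $E=\{0,20,50,100\}$.

Entering the equilibrium $20$ from $0$ takes $5$ mistakes, and the reverse move takes $16$. Entering it from $50$ takes $6$ mistakes, and the reverse move takes $25$. Thus $20$ strictly wins both adjacent comparisons, which is the test in [1, Theorem IV.3].

Now start at $20$ and let $25$ agents of the third subpopulation choose $A$ by mistake. The count becomes $45$, so the second subpopulation can follow. The count is then $75$, so everyone else can follow. The same $25$ mistakes have crossed two thresholds, whereas moving from $C_A$ to any other equilibrium takes $30$. We will see that $C_A$ is uniquely selected.

## III. Learning Dynamics with Arbitrary Risk Attitudes

### A. BRM dynamics and stochastic stability

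At each step, one uniformly chosen agent revises. Independently of everything else, she makes a *mistake* with probability $\varepsilon\in(0,1/2)$. She takes her less preferred action if she makes a mistake, and her preferred action otherwise. The resulting chain $s(t)$ is irreducible and aperiodic, with stationary distribution $\pi^\varepsilon$. For two subpopulations, recording the count in each one gives the chain of [1].

An equilibrium $e$ is a *stochastically stable equilibrium* (SSE) if $\lim_{\varepsilon\to0}\pi^\varepsilon([e])>0$.

At $\varepsilon=0$, the recurrent classes are exactly the equilibria (see also [7]). Indeed, from any state, let dissatisfied $A$-players switch until none remains, and then let dissatisfied $B$-players switch until none remains. The second stage only raises the count, so it creates no dissatisfied $A$-player and ends at an equilibrium.

The *resistance* $r(e,f)$ is the least number of mistakes on a path from the equilibrium $[e]$ to the equilibrium $[f]$.

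### B. Level graphs

For each integer $k\ge0$, let $\mathcal G_k$ be the directed graph on $\{0,\dots,N\}$ with edges
$$z\to z+1\ \text{ if } D(z)<k,\qquad z\to z-1\ \text{ if } D(z)>-k .$$
These graphs increase with $k$. Since $z-N\le D(z)\le z$, the graph $\mathcal G_N$ is strongly connected.

Let $\rho(x,y)$ be the least $k\ge0$ for which $y$ is reachable from $x$ in $\mathcal G_k$. Then $\rho(x,x)=0$, and for $x<y$,
$$\rho(x,y)=\Big(1+\max_{x\le z<y}D(z)\Big)^+,\qquad \rho(y,x)=\Big(1-\min_{x<z\le y}D(z)\Big)^+. \tag{2}$$
Concatenating paths gives the strong triangle inequality
$$\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}. \tag{3}$$

A *$k$-class* is a closed communicating class of $\mathcal G_k$. Every $k$-class is an interval. A count is *$k$-recurrent* if it lies in a $k$-class, and *$k$-transient* otherwise.

**Lemma III.1 (Nesting).** Every $(k+1)$-class contains a $k$-class. The $0$-classes are the singletons $\{e\}$ with $e\in E$.

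*Proof.* A $(k+1)$-class is closed in $\mathcal G_k$, which gives the first claim. A zero of $D$ has no outgoing edge in $\mathcal G_0$. If $D(z)<0$, then $z\to z+1$ is an edge of $\mathcal G_0$, and the reverse edge is absent because $D(z+1)\le0$ by (1). Hence $z$ is $0$-transient. The case $D(z)>0$ is symmetric. ∎

### C. Minimum resistances between equilibria

Let $M(t)$ be the number of agents who have revised by time $t$ and whose latest revision was a mistake.

**Lemma III.2 (Necessary mistakes).** On every trajectory that starts at an equilibrium $e$,
$$\rho(e,|s(t)|)\le\max_{t'\le t}M(t').$$

*Proof.* By symmetry, suppose $|s(t)|>e$. Fix $z$ with $e\le z<|s(t)|$, and let $t'$ be the first time the count equals $z+1$. All revisions up to that time were made at counts at most $z$. An agent $i>F(z)$ starts with $B$, because $F(z)\ge F(e)=e$, and she prefers $B$ at each of these revisions. At least $z+1-F(z)$ such agents play $A$ at time $t'$. Hence $M(t')\ge1+D(z)$, and (2) gives the claim. ∎

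The next lemma supplies matching paths. The parameter $w$ will be needed at positive noise.

**Lemma III.3 (Reusing mistakes).** Let $x<y$ be counts and $w\ge1$ an integer. Put
$$k=\min\{\rho(x,y)+w-1,\ y-x\},\qquad T=[y]\setminus[y-k].$$
At every state $s$ with $[x]\cup T\subseteq s\subsetneq[y]$, at least $\min\{w,y-|s|\}$ agents of $[y]\setminus s$ prefer $A$.

*Proof.* If such a state exists, then $k<y-x$, so $k=\rho(x,y)+w-1$. Let $z=|s|$. If $F(z)\ge y-k$, all agents of $[y]\setminus s$ prefer $A$. Otherwise $[F(z)]\subseteq[y-k]$, and $[y-k]$ contains exactly $z-k$ members of $s$. Since $x\le z<y$, we have $D(z)\le\rho(x,y)-1$. Therefore
$$|[F(z)]\setminus s|\ge F(z)-(z-k)=k-D(z)\ge w. \qquad ∎$$

**Proposition III.4 (Minimum resistances).** For all $e,f\in E$, we have $r(e,f)=\rho(e,f)$. That is, for $e<f$,
$$r(e,f)=1+\max_{e\le z\le f}D(z),\qquad r(f,e)=1-\min_{e\le z\le f}D(z).$$

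*Proof.* Lemma III.2 gives $r\ge\rho$. For $e<f$, apply Lemma III.3 with $x=e$, $y=f$, and $w=1$. Switching the agents of $T$ to $A$ takes at most $\rho(e,f)$ mistakes. The remaining agents of $[f]$ can then be added one at a time by best responses. The case $e>f$ is symmetric. ∎

## IV. Stochastic Stability

### A. Stochastic potentials

A *tree rooted at $e$* assigns one outgoing edge to each vertex other than $e$, in such a way that every vertex has a path to $e$. The *stochastic potential* $\gamma_e$ is the least total resistance of such a tree on $E$. The BRM chain is a regular perturbation of the zero-noise chain, so Young's theorem applies.

**Proposition IV.1 ([3, Theorem 4]).** As $\varepsilon\to0$, the distribution $\pi^\varepsilon$ converges, and the support of the limit is the set of equilibria minimizing $\gamma_e$.

Our results are expressed through
$$V(q)=\#\{k\ge0:\ q\text{ is $k$-transient}\}. \tag{4}$$
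We also use the truncated version $V_h(q)=\#\{k\ge h: q\text{ is $k$-transient}\}$, which is constant on each $h$-class. Applying Lemma III.1 from level $N$ downward shows that some equilibrium has $V=0$.

A count $q$ is $k$-transient exactly when $\rho(q,y)\le k<\rho(y,q)$ for some $y$. In particular,
$$V(q)\ge\rho(y,q)-\rho(q,y)\quad\text{for all }y. \tag{5}$$

For distinct $h$-classes $J$ and $J'$, inequality (3) shows that $\rho(x,y)$ takes the same value for all $x\in J$ and $y\in J'$. Denote this value by $\rho(J,J')$. It exceeds $h$.

**Proposition IV.2 (Stochastic potentials).** Let $\nu_k$ be the number of $k$-classes, and fix $h\ge0$. In the complete directed graph on the $h$-classes with weights $\rho$, the least weight of a tree rooted at $J$ is
$$h(\nu_h-1)+\sum_{k\ge h}(\nu_k-1)+V_h(J).$$
In particular, $\gamma_e=\sum_{k\ge0}(\nu_k-1)+V(e)$ for every $e\in E$.

The proof works level by level, in the spirit of the cycle hierarchies and branching constructions of [14], [15].

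*Proof.* Any tree has weight
$$h(\nu_h-1)+\sum_{k\ge h}\#\{\text{edges of weight}>k\}.$$
For $k\ge h$, each vertex is either contained in or disjoint from each $k$-class. Let $\lambda_k$ be the number of $k$-classes that do not contain $J$. It equals $\nu_k-1$ if $J$ is $k$-recurrent and $\nu_k$ otherwise. It suffices to show that every tree rooted at $J$ has at least $\lambda_k$ edges of weight greater than $k$, and that one tree attains all these bounds.

Each $k$-class not containing $J$ contains a vertex, by Lemma III.1. Some tree edge must leave this class, and its weight exceeds $k$ because the class is closed in $\mathcal G_k$. Different classes give different edges. This proves the lower bound.

For the upper bound, we construct sets of vertices $R_h\supseteq R_{h+1}\supseteq\cdots$, where $R_k$ consists of one vertex from each $k$-class not containing $J$. Let $R_h$ contain all vertices except $J$. Each $(k+1)$-class not containing $J$ contains a $k$-class not containing $J$, so $R_{k+1}$ can be chosen inside $R_k$. These sets are empty for $k\ge N$.

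A vertex of $R_k\setminus R_{k+1}$ can reach some $(k+1)$-class in $\mathcal G_{k+1}$. It therefore has an edge of weight at most $k+1$ to a vertex of $R_{k+1}\cup\{J\}$. Choose such an edge. Every chosen edge leads to $J$ or to a vertex that stays longer in the sets $R_k$, so the chosen edges form a tree rooted at $J$. An edge of weight greater than $k$ must start in $R_k$, so there are at most $|R_k|=\lambda_k$ such edges.

The last assertion is the case $h=0$, by Lemma III.1 and Proposition III.4. ∎

### B. Stability conditions

Fix $e\in E$. Call $z\ne e$ a *record for $e$* if $|D(z)|>|D(y)|$ for every $y\neq z$ in the closed interval between $e$ and $z$. A record is *restoring* if $(z-e)D(z)>0$. At a restoring record, best responses push the count back toward $e$ on average.

**Theorem IV.3 (Selection under arbitrary heterogeneity).** Suppose Assumption II.1 holds. For any $N$, any risk parameters, and any $e\in E$, the following are equivalent:

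1. $e$ is stochastically stable;
2. $V(e)=0$;
3. $r(f,e)\le r(e,f)$ for every $f\in E$;
4. every record for $e$ is restoring.

Moreover, $e$ is the unique SSE if and only if $r(f,e)<r(e,f)$ for every $f\in E\setminus\{e\}$.

*Proof.* Statements 1 and 2 are equivalent by Propositions IV.1 and IV.2, since $\min_EV=0$.

Statement 2 implies statement 3 by (5). Conversely, suppose $e$ is $k$-transient. In $\mathcal G_k$ it reaches a $k$-class that does not contain it. This class contains an equilibrium $f$, and $r(e,f)\le k<r(f,e)$. Thus statement 3 fails.

Suppose that a record $z$ is not restoring, say $z>e$ and $D(z)=-k<0$. Then $e$ reaches $z$ in $\mathcal G_k$, while the edge $z\to z-1$ is absent. Hence $V(e)>0$. Conversely, suppose all records are restoring, and fix $k\ge1$. On each side of $e$, take the nearest count with $|D|\ge k$, or the endpoint $0$ or $N$ if there is none. Such nearest counts are records, so their only outgoing edges in $\mathcal G_k$ point toward $e$. Every other count in the resulting interval has $|D|<k$, and so has edges to all its neighbors. The interval is therefore a $k$-class containing $e$. As $e$ is also $0$-recurrent, $V(e)=0$. This proves that statements 2 and 4 are equivalent.

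If all comparisons are strict, statement 3 holds for $e$ and fails for every other equilibrium. Conversely, suppose $e$ is an SSE and $r(e,f)=r(f,e)=k$ for some $f\ne e$. Then $k\ge1$, and $f$ lies in the $k$-class of $e$. In $\mathcal G_{k-1}$, the count $f$ reaches a $(k-1)$-class $J$. This class lies inside the $k$-class of $e$, and it does not contain $e$ because $r(f,e)=k$. By Lemma III.1, $J$ contains an equilibrium $e'$ that is recurrent at all levels below $k$. At all levels from $k$ on, $e'$ communicates with $e$ and is again recurrent. Hence $e'$ is a second SSE. ∎

**Remark IV.4 (Largest-gap rule).** An SSE can be found directly from the graph of $D$. Start with the interval $\{0,\dots,N\}$ and choose a maximizer $z$ of $|D|$ on it. Keep the part strictly to the left of $z$ if $D(z)>0$, and the part strictly to the right if $D(z)<0$. Repeat until $D$ vanishes on the interval. By (1), the left endpoint always has $D\le0$ and the right endpoint has $D\ge0$, so the interval never becomes empty. Every record for a surviving count is one of the chosen maximizers, and is therefore restoring. Thus every surviving count is an SSE.

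We next write the criterion in terms of subpopulations. Let $\kappa_1<\dots<\kappa_m$ be the distinct integer thresholds. Let $N_\ell$ be the number of agents with threshold at most $\kappa_\ell$, with $N_0=0$. Every equilibrium is one of the counts $N_j$. Put
$$u_\ell=\kappa_\ell+1-N_{\ell-1},\qquad v_\ell=N_\ell-\kappa_\ell .$$

**Corollary IV.5 (Any number of subpopulations).** For $0\le j\le m$, the state $[N_j]$ is an SSE if and only if
$$v_\ell\le\max_{j<i\le\ell}u_i\quad(j<\ell\le m),\qquad u_\ell\le\max_{\ell\le i\le j}v_i\quad(1\le\ell\le j). \tag{6}$$
It is the unique SSE if and only if all these inequalities are strict.

*Proof.* Set $\kappa_0=-1$ and $\kappa_{m+1}=N$. Then $D(q)=q-N_\ell$ for $\kappa_\ell<q\le\kappa_{\ell+1}$. In particular, $u_\ell=1+D(\kappa_\ell)$ and $v_\ell=1-D(\kappa_\ell+1)$.

Since $u_\ell+v_\ell>0$, condition (6) forces $u_{j+1}\ge1$ and $v_j\ge1$ whenever these are defined. This says that $\kappa_j<N_j\le\kappa_{j+1}$, or equivalently $N_j\in E$. We may therefore assume that $e=N_j\in E$. For $\ell>j$ and $\kappa_\ell<q\le\kappa_{\ell+1}$, formula (2) gives
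$$\rho(e,q)=\max\{u_{j+1},\dots,u_\ell,D(q)\},\qquad \rho(q,e)=\max\{v_{j+1},\dots,v_\ell,0\}. \tag{7}$$
Thus the first family in (6) implies $r(f,e)\le r(e,f)$ for all equilibria $f>e$, and strictness carries over.

Conversely, suppose $v_\ell\ge k:=\max_{j<i\le\ell}u_i$ for some $\ell>j$. Since $k\ge1$, we have $D(\kappa_\ell+1)\le0$. Let $f$ be the first equilibrium with $f>\kappa_\ell$. By (1), $D\le0$ on $[\kappa_\ell+1,f]$. Hence $r(e,f)=k$ and $r(f,e)\ge v_\ell$. By Theorem IV.3, $e$ is not the unique SSE, and it is not an SSE at all if $v_\ell>k$. The second family is symmetric. ∎

For $m=2$ and $j=1$, condition (6) reads $2\kappa_1+1\le N_1\le2\kappa_2+1-N$. This is [1, Theorem IV.3].

### C. Example: Three subpopulations

In Section II-C, $u=(5,25,21)$ and $v=(16,6,30)$. All inequalities in (6) are strict for $j=3$, so $C_A$ is the unique SSE. The stochastic potentials of $0,20,50,100$ are $52,41,60,36$. Trees restricted to edges between adjacent equilibria would give $52,41,60,51$, and would wrongly select the polarized equilibrium $20$.

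## V. Finite Noise and Convergence Time

### A. Uniform estimates

Theorem IV.3 fixes $N$ and lets $\varepsilon\to0$. It does not say how small $\varepsilon$ must be, and the required value could shrink with $N$. We now give estimates that are uniform in the population. In this section, $0<\varepsilon\le1/8$ and $L=\log(1/\varepsilon)>2$. Write $\bar\pi^\varepsilon(q)=\pi^\varepsilon\{s:|s|=q\}$.

**Theorem V.1 (Stationary distribution).** There is an absolute constant $C$ such that, for every $N$, every profile satisfying Assumption II.1, every $\varepsilon\in(0,1/8]$, and every count $q$,
$$\varepsilon^{V(q)+\eta(\varepsilon)N}\le\bar\pi^\varepsilon(q)\le\varepsilon^{V(q)-\eta(\varepsilon)N},\qquad\text{where }\ \eta(\varepsilon)=C\sqrt{\frac{\log L}{L}} .$$

For fixed $N$, this identifies $V(q)$ as the exact small-noise exponent of every count, whether or not it is an equilibrium.

Let $t_{\rm mix}$ be the first time at which the law of the chain is within total variation distance $1/4$ of $\pi^\varepsilon$ from every initial state. Define
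$$\Gamma=1+\max_{0\le x<y\le N}\min\{D(x),-D(y)\}.$$

**Theorem V.2 (Convergence time).** Under the same hypotheses, there is an absolute constant $C$ such that
$$2^{-N-2}\,\varepsilon^{-\Gamma}\le t_{\rm mix}\le L^{CN}\varepsilon^{-\Gamma}.$$
The upper bound also holds for the expected time to reach any given SSE from any state.

For instance, $\Gamma=25$ in the example of Section II-C.

### B. Transition probabilities and excursions

Put $\Lambda=L^N$. We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$, which may change from line to line. We write $X\asymp Y$ if this holds in both directions. Since $L>2$, factors such as $N+1$, $L$, and $3^N$ are $\lesssim1$. We use the bound $k!/N^k\ge N!/N^N\ge3^{-N}$ for $0\le k\le N$.

**Lemma V.3 (Lower bounds on transitions).**

(a) For counts $x\ne y$, the chain moves from $[x]$ to $[y]$ in $|x-y|$ steps with probability $\gtrsim\varepsilon^{\rho(x,y)}$. If $x\in E$, the same bound holds with the requirement that no intermediate state is an equilibrium.

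(b) Suppose $\Omega\subseteq E$ meets every $k$-class. From any state, the chain is at an equilibrium in $\Omega$ at time $4N$ with probability $\gtrsim\varepsilon^k$. Consequently, the expected time to reach such an equilibrium is $\lesssim\varepsilon^{-k}$.

*Proof.* Let $w=\lceil N/L\rceil$. Then $1/L\le w/N\le1$ and $\varepsilon^{w-1}\ge3^{-N}$. Note that a revising agent always switches with probability at least $\varepsilon$.

(a) By symmetry, let $x<y$, and take $k$ and $T$ from Lemma III.3. If $k\ge1$, first switch agent $y$, and then the rest of $T$ in any order. This has probability at least
$$\varepsilon^k(k-1)!/N^k\gtrsim\varepsilon^{\rho(x,y)}.$$
Next, add the remaining agents of $[y]$ by best responses. When $j$ agents remain, Lemma III.3 shows that the next step succeeds with probability at least
$$\frac{\min\{w,j\}}{2N}\ge\frac1{2L}\cdot\frac jN .$$
The product of these bounds is at least $(6L)^{-N}$.

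If $x\in E$, then $\rho(x,y)\ge1$, so $k\ge1$. Every intermediate state then contains agent $y$ and has fewer than $y$ members. Such a state is not an equilibrium.

(b) While at least $w$ of the $A$-players are dissatisfied, let one of them switch. Then do the same for the $B$-players, which creates no dissatisfied $A$-player. This takes at most $2N$ steps, each succeeding with conditional probability at least $1/(2L)$.

The resulting state $s$, with count $x$, satisfies
$$|s\setminus[F(x)]|\le w-1,\qquad |[F(x)]\setminus s|\le w-1 .$$
If $F(x)\le x$, the first bound gives $|s\setminus[x]|\le w-1$. Otherwise the second gives $|[x]\setminus s|\le w-1$. These two differences have equal size, so $s$ and $[x]$ differ in at most $2(w-1)$ agents. Switching those agents in any order takes at most $N$ steps and has probability at least $3^{-N}\varepsilon^{2(w-1)}\gtrsim1$.

Some $e\in\Omega$ has $\rho(x,e)\le k$. Use (a) to reach $[e]$ in at most $N$ further steps. Staying there until time $4N$ has probability at least $2^{-4N}$. Multiplying the bounds proves the first claim. The second follows by considering successive blocks of $4N$ steps. ∎

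Conditional on the sequence of revising agents, $M(t)$ is binomial with at most $N$ trials and success probability $\varepsilon$. Hence
$$\Pr(M(t)\ge k)\le2^N\varepsilon^k. \tag{8}$$

An *excursion* from an equilibrium $e$ is the trajectory from $[e]$ up to and including the first positive time at which the state is an equilibrium. Its *height* is the largest value of $\rho(e,|s(t)|)$ along it.

**Lemma V.4 (Excursions).** An excursion has expected length $\lesssim1$. For every integer $k\ge0$, its height is at least $k$ with probability $\lesssim\varepsilon^k$.

*Proof.* By Lemma V.3(b) at level $0$, each block of $4N$ steps ends at an equilibrium with conditional probability at least $\Lambda^{-C}$. This bounds the expected length. It also shows that the length exceeds $t_0=4N\lceil\Lambda^CNL\rceil\lesssim1$ with probability at most $\exp(-NL)=\varepsilon^N$. For $1\le k\le N$, Lemma III.2 and (8) bound the probability of height at least $k$ by
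$$t_02^N\varepsilon^k+\varepsilon^N\lesssim\varepsilon^k .$$
The cases $k=0$ and $k>N$ are trivial. ∎

### C. Proofs of the uniform estimates

We use three standard facts about a finite irreducible chain with stationary distribution $\pi$; see [14, Chapter 6] and [16, Chapter 2].

- *Tree formula.* $\pi(s)$ is proportional to the sum, over trees rooted at $s$, of the product of the transition probabilities on their edges.
- *Trace chain.* The chain observed only on a nonempty set $\Omega$ has stationary distribution $\pi(\cdot\mid\Omega)$.
- *Cycle formula.* If $\sigma$ is the first positive time in $\Omega$, then
$$\pi(s)=\sum_{e\in\Omega}\pi(e)\,\mathbb E_e\#\{0\le t<\sigma:s(t)=s\}. \tag{9}$$

Applying the tree formula to all equilibria would lose a factor $\Lambda^C$ for each of up to $N$ edges. We avoid this loss by grouping the equilibria at an intermediate level $h$.

*Proof of Theorem V.1.* Fix an integer $h\ge0$. Let $J_1,\dots,J_n$ be the $h$-classes, and let $\Omega$ be the set of equilibrium states in them. Let $\sigma$ be the first positive time at which the state lies in $\Omega$. Write $\pi=\pi^\varepsilon$.

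*Step 1: Returns to $\Omega$.* Start at $e\in\Omega$. The first excursion ends outside $\Omega$ only if its height exceeds $h$. By Lemmas V.4 and V.3(b),
$$\mathbb E_e\sigma\lesssim1+\varepsilon^{h+1}\varepsilon^{-h}\lesssim1 .$$
Summing (9) over all states gives $\pi(\Omega)\gtrsim1$.

Let $\xi\le\sigma$ be the number of excursions up to time $\sigma$. If the count $q$ is visited by time $\sigma$, then (3) shows that one of these excursions has height at least $\rho(e,q)$. The event $\{\xi\ge j\}$ is determined when the $j$th excursion begins. The strong Markov property and Lemma V.4 therefore give
$$\Pr{}_e(\text{count $q$ is visited by time }\sigma)\lesssim\varepsilon^{\rho(e,q)}\sum_{j\ge1}\Pr{}_e(\xi\ge j)\lesssim\varepsilon^{\rho(e,q)}. \tag{10}$$

*Step 2: Masses of the classes.* Let $Q$ be the transition matrix of the trace chain on $\Omega$. For equilibria $e\in J_i$ and $f\in J_j$ with $i\ne j$, inequality (10) and Lemma V.3(a) give $Q(e,f)\asymp\varepsilon^{\rho(J_i,J_j)}$. Define
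$$\mu_i=\sum_{e\in J_i\cap E}\pi([e]),\qquad \bar Q_{ij}=\frac1{\mu_i}\sum_{e\in J_i\cap E}\ \sum_{f\in J_j\cap E}\pi([e])\,Q(e,f).$$
Then $\bar Q$ is an irreducible stochastic matrix, $\mu\bar Q=\mu$, and $\bar Q_{ij}\asymp\varepsilon^{\rho(J_i,J_j)}$ for $i\ne j$.

Each tree on the classes has $n-1$ edges, and there are at most $n^n\le\Lambda^n$ trees. Also, $\min_iV_h(J_i)=0$ and $\sum_i\mu_i\asymp1$. The tree formula and Proposition IV.2 now give
$$\Lambda^{-Cn}\varepsilon^{V_h(J_i)}\le\mu_i\le\Lambda^{Cn}\varepsilon^{V_h(J_i)}. \tag{11}$$

*Step 3: Upper bound for a count.* After the first visit to count $q$ before time $\sigma$, the expected remaining time until $\sigma$ is $\lesssim\varepsilon^{-h}$, by Lemma V.3(b). Thus (9) and (10) give
$$\bar\pi^\varepsilon(q)\lesssim\varepsilon^{-h}\sum_{e\in\Omega}\pi([e])\,\varepsilon^{\rho(e,q)}.$$
If $k\ge\rho(e,q)$ and $e$ is $k$-recurrent, then so is $q$. Hence
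$$V(q)\le V(e)+\rho(e,q)\le V_h(e)+h+\rho(e,q).$$
Together with (11), this yields $\bar\pi^\varepsilon(q)\le\Lambda^{Cn}\varepsilon^{V(q)-2h}$.

*Step 4: Lower bound for a count.* Let $k$ be the least level, among those at least $h$, at which $q$ is recurrent. Starting from the $k$-class of $q$, Lemma III.1 provides nested classes at levels $k,k-1,\dots,h$. Let $J_i$ be the last one. Then
$$V_h(J_i)=V_k(q)=V_h(q)-(k-h).$$
Some equilibrium $e\in J_i$ has $\pi([e])\ge\mu_i/(N+1)$, and it satisfies $\rho(e,q)\le k$. Stationarity, Lemma V.3(a), and (11) give
$$\bar\pi^\varepsilon(q)\ge\Lambda^{-Cn}\varepsilon^{V_h(J_i)+k}\ge\Lambda^{-Cn}\varepsilon^{V(q)+h}.$$

*Step 5: Choice of level.* Steps 3 and 4 show that
$$\left|\frac{\log\bar\pi^\varepsilon(q)}{\log\varepsilon}-V(q)\right|\le2h+CnN\frac{\log L}{L}. \tag{12}$$
Every $h$-class except the rightmost has a right endpoint with $D\ge h$, and it also contains a zero of $D$. By (1), it has at least $h+1$ elements. Therefore $n\le1+N/(h+1)$.

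Put $\theta=\sqrt{(\log L)/L}<1$ and $h=\lfloor\theta N\rfloor$. Then $n\le2/\theta$, and the right side of (12) is at most $(2+2C)\theta N$. ∎

*Proof of Theorem V.2.* The graph $\mathcal G_k$ has at least two $k$-classes exactly when there are $x<y$ with $D(x)\ge k$ and $D(y)\le-k$. Indeed, such counts give disjoint closed sets $\{0,\dots,x\}$ and $\{y,\dots,N\}$. Conversely, the facing endpoints of two classes are such counts. Hence $\Gamma\ge1$ is the least level with a single class.

Every SSE lies in the unique $\Gamma$-class, by Theorem IV.3. By Lemma V.3(b), the chain is at a given SSE at time $4N$ with probability at least some $p\gtrsim\varepsilon^\Gamma$, from every initial state. The expected hitting time is thus at most $4N/p$. By coupling, the distance to stationarity after $4Nj$ steps is at most $(1-p)^j$. This proves the upper bounds.

For the lower bound, start two chains at equilibria in different $(\Gamma-1)$-classes. By Lemma III.2 and (8), each count leaves its class by time $t$ with probability at most $t2^N\varepsilon^\Gamma$. If $t<2^{-N-2}\varepsilon^{-\Gamma}$, the two laws are at total variation distance greater than $1/2$. They cannot both be within $1/4$ of $\pi^\varepsilon$. ∎

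### D. Large-population interpretation

**Corollary V.5 (Selection at fixed noise).** Suppose Assumption II.1 holds, and let $\delta>0$ and $\varepsilon\le1/8$.

(a) If every inequality in (6) holds with slack at least $2\alpha N$, where $\alpha>0$, then
$$\pi^\varepsilon\big\{\,\big||s|-N_j\big|\ge\delta N\,\big\}\le(N+1)\,\varepsilon^{N(\min\{\alpha,\delta\}-\eta(\varepsilon))}.$$

(b) Let $N\to\infty$, and suppose the empirical distribution functions of the thresholds $\tau(\beta_i)$ converge uniformly to a continuous function $\Phi$. Put $g(x)=x-\Phi(x)$, and suppose $x^*\in[0,1]$ satisfies
$$\max_{[x^*,y]}g>\max_{[x^*,y]}(-g)\quad(x^*<y\le1),\qquad \max_{[y,x^*]}(-g)>\max_{[y,x^*]}g\quad(0\le y<x^*).$$
Then there are $\alpha>0$ and $N^*$, independent of $\varepsilon$, such that for all $N\ge N^*$,
$$\pi^\varepsilon\big\{\,\big||s|/N-x^*\big|\ge\delta\,\big\}\le(N+1)\,\varepsilon^{N(\alpha-\eta(\varepsilon))}.$$

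*Proof.* By Theorem V.1, it suffices to bound $V$ from below on the counts in question.

(a) Let $e=N_j$, and by symmetry let $q>e$. If $q\le\kappa_{j+1}$, then $\rho(e,q)=q-e$ and $\rho(q,e)=0$. Otherwise (7) applies. Since $u_{j+1}+v_{j+1}>0$, the slack assumption gives $u_{j+1}\ge\alpha N$. Together with the slack in the other inequalities, this gives $\rho(e,q)-\rho(q,e)\ge\alpha N$. By (5), $V(q)\ge\min\{q-e,\alpha N\}$.

(b) Let $q^*=\lfloor Nx^*\rfloor$. By (2), uniformly over $y=q/N\ge x^*+\delta$,
$$\frac{\rho(q^*,q)-\rho(q,q^*)}N=\Big(\max_{[x^*,y]}g\Big)^+-\Big(\max_{[x^*,y]}(-g)\Big)^++o(1).$$
The hypothesis forces $\max_{[x^*,y]}g>0$, so the main term is positive. It is continuous in $y$, and hence bounded away from zero on $[x^*+\delta,1]$. Apply (5), and argue symmetrically on the other side. ∎

For fixed thresholds $\tau_1<\dots<\tau_m$ and cumulative shares $0=p_0<\dots<p_m=1$, we have $u_\ell/N\to\tau_\ell-p_{\ell-1}$ and $v_\ell/N\to p_\ell-\tau_\ell$. If these limits satisfy (6) strictly, part (a) applies for all large $N$. The stationary fraction choosing $A$ then tends to $p_j$ as $N\to\infty$ and $\varepsilon\to0$, in either order or jointly. In particular, in the region $2\tau_1<p_1<2\tau_2-1$ found in [1], the fraction choosing $A$ stays near $p_1$ at a fixed small noise level, with an exceptional probability that is exponentially small in $N$.

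## VI. Interventions on Risk Attitudes

Since $a$ is the largest payoff, every agent is best off at $C_A$. Following [1], consider a planner who chooses $n$ agents and gives them a common risk parameter $\beta_H$. We allow any initial population, so the planner must also decide whom to choose. Assume that $\beta_H\ge\max_i\beta_i$ and $N\tau(\beta_H)\notin\mathbb Z$, and put $K_H=\lfloor N\tau(\beta_H)\rfloor\le K_1$.

### A. Conditions for efficient selection

**Lemma VI.1.** $C_A$ is the unique SSE if and only if, for every $q<N$, there is an $x>q$ with $D(q)+D(x)<0$.

*Proof.* By Theorem IV.3 and (2), $C_A$ is the unique SSE exactly when
$$\max_{f\le z<N}D(z)+\min_{f<z\le N}D(z)<0\quad\text{for every equilibrium }f<N. \tag{13}$$
The stated condition implies (13), by applying it to a maximizer.

Conversely, assume (13) and fix $q<N$. If $D(q)<0$, take $x=N$. Otherwise, let $f$ be the largest equilibrium with $f\le q$. By (1), $D\ge0$ on $[f,q]$. A minimizer $x$ in (13) satisfies $D(q)+D(x)<0$. Then $D(x)<0$, so $x>q$. ∎

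Let $D$ be the gap function before the intervention. With the conventions $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, define
$$n_{\rm I}=K_H+\min_{K_H<x<N-K_H}D(x),$$
$$n_{\rm S}=\max_{K_H<q<N}\ \min_{q<x\le N}\ \max\Big\{\frac{D(q)+D(x)}2,\ D(q)+x-N\Big\}.$$

**Theorem VI.2 (Minimal intervention).** Under the assumptions of this section, let $0\le n\le N$. Some choice of $n$ agents makes $C_A$ the unique SSE if and only if
$$n>\max\{n_{\rm I},n_{\rm S}\}.$$
In that case, choosing the $n$ most risk-averse agents succeeds.

*Proof.* No intervention changes $F(q)=0$ for $q\le K_H$. For $q>K_H$, modifying $n$ agents raises $F(q)$ to at most $\min\{F(q)+n,N\}$. The $n$ most risk-averse agents attain this bound at every such $q$. They therefore give the pointwise smallest gap function, namely
$$D_n(q)=\begin{cases}q,&q\le K_H,\\ \max\{D(q)-n,\ q-N\},&q>K_H.\end{cases}$$
The condition of Lemma VI.1 is preserved when the gap function decreases. It remains to test this condition for $D_n$.

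For $q\le K_H$, a suitable $x$ must exceed $K_H$, and the most demanding case is $q=K_H$. It requires an $x>K_H$ with $K_H+D(x)<n$ and $K_H+x<N$. This is equivalent to $n>n_{\rm I}$.

For $K_H<q<N$, we claim that the condition is equivalent to the existence of an $x>q$ with
$$D(q)+D(x)<2n\quad\text{and}\quad D(q)+x-N<n. \tag{14}$$
If $D(q)\ge n$, then $D_n(q)=D(q)-n$, and (14) restates $D_n(q)+D_n(x)<0$. If $D(q)<n$, then $D_n(q)<0$, and $x=N$ satisfies both conditions. Requiring (14) for every such $q$ is equivalent to $n>n_{\rm S}$. ∎

### B. Example: Whom to modify

For the homogeneous example of [1], with $N=100$, $K_i=66$, and $K_H=2$, we get $n_{\rm I}<0$ and $n_{\rm S}=33$. This recovers their minimum of $34$ agents.

Now take the population of Section II-C, but with third threshold $80$. Then $u=(5,25,31)$ and $v=(16,6,20)$, so the polarized equilibrium $20$ is the unique SSE. With $K_H=2$, we get $n_{\rm I}<0$ and $n_{\rm S}=11$, attained at $q=80$ and $x=81$. Modifying $12$ agents of the third subpopulation therefore selects $C_A$ uniquely. Modifying all $50$ agents of the other two subpopulations fails: it leaves $D$ unchanged on $\{45,\dots,100\}$, so the condition of Lemma VI.1 is still violated at $q=80$.

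## VII. Concluding Remarks

Under asynchronous BRM, the extreme values of the gap function determine the resistances, the stochastic potentials, and the mixing exponent of a population with arbitrary risk attitudes. The resulting exponent $V$ also governs the stationary distribution at small positive noise, uniformly over all populations.

The proofs rely on two actions, uniform matching, and a common mutation probability that does not depend on the state. They do not cover logit choice or networks. We do not claim that the rate $\eta(\varepsilon)$ is optimal, and we do not determine the exact large-population rate function at a fixed $\varepsilon$.

## VIII. AI Disclosure

This paper, including its proofs, was written by an AI system.
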